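# Exact Conditions and Finite-Sample Bounds for Inference on Multivariate Niche Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Harrar (2026) give a normal limit and a bootstrap approximation for a rank-based estimator of multivariate niche overlap. They assume fixed dimension, comparable sample sizes and smooth distributions. We study the same estimator without these assumptions. For all distributions and sample sizes, the Wasserstein distance of each scaled component from its Gaussian approximation equals an explicit bias term, up to an error of order $n^{-1/2}$. This leads to one condition that is necessary and sufficient both for asymptotic normality and for bootstrap consistency, even when the distributions change with the sample size. Over rectangles, the approximations extend to exponentially many variables under a condition of optimal order. Finally, we construct simultaneous confidence intervals that are asymptotically valid uniformly over all distributions.

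## 1 Introduction

Species that depend on the same resources tend to compete, and ecologists assess this through the overlap of their niches (Hutchinson, 1957). Parkinson et al. (2018) proposed a rank-based overlap index for two species, and Langthaler et al. (2024) carried it over to several species. Beck et al. (2023) derived its joint limit with the Mann–Whitney effect and admitted ties when testing equality of distributions.

The most general result known to us is Theorem 2.1 of Beck and Harrar (2026). It states joint asymptotic normality and bootstrap consistency for $k$ species and $d$ variables. It requires fixed $k$ and $d$, absolutely continuous distributions, proportional sample sizes, and ROC curves with locally bounded slope. No rate of convergence is given.

The estimator is a placement statistic in the sense of Orban and Wolfe (1982). For continuous data, its target is the index of Liu and Singh (1993) for halfspace depth on the line. Zuo and He (2006) proved asymptotic normality for that index under a Lipschitz condition on the distribution of the depth. It is also well known that functionals with a kink can have non-Gaussian limits and an inconsistent bootstrap (Dümbgen, 1993; Beran, 1997; Fang and Santos, 2019).

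This paper strengthens the theorem of Beck and Harrar in four ways.

1. We determine the error of the normal approximation from above and below, for arbitrary distributions and sample sizes (Theorem 2.1).
2. We replace their assumptions by a necessary and sufficient condition, and we find the limit law for fixed distributions when it fails (Theorem 2.1 and Corollary 2.2).
3. We allow a growing number of species and exponentially many variables (Theorem 2.3).
4. We give simultaneous confidence intervals that need no assumption on the distributions (Theorem 2.5).

Section 2 contains the results, and Section 3 shows by examples in what sense they are sharp. Section 4 discusses their limits. All proofs are in Appendix A.

### 1.1 Motivating Example

Suppose that one species is uniformly distributed on $[0,1]\cup[2,3]$ and a competitor is uniformly distributed on the gap $(1,2)$. Both samples have even size $n$. The overlap index of the first species is $3/4$. Its estimator is $3/4-|B/n-1/2|$, where $B\sim\mathrm{Bin}(n,1/2)$ counts the observations in $[0,1]$. Hence $\sqrt n$ times the estimation error converges to $-|Z|/2$. Here and below, $Z$ is standard normal with distribution function $\Phi$.

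In this example, the density ratio by which Beck and Harrar express the ROC slope equals $1/2$ at every quantile, yet the ROC curve jumps. Their slope assumption must therefore be read as local Lipschitz continuity of the curve itself. We will see that only the behaviour of the curve near the median matters.

## 2 Statistical Methods

Throughout, $C$ denotes absolute constants whose value may change from line to line.

### 2.1 Statistical Model

Let $k\ge2$, and let $X_{i1},\dots,X_{in_i}$, $i=1,\dots,k$, be independent i.i.d. samples from arbitrary distributions on $\mathbb R^d$. Put
$$N=\sum_i n_i,\qquad n=\min_i n_i,\qquad \lambda_i=n_i/N,\qquad p=kd,\qquad \ell=\log(pN).$$
An index $a=(i,s)$ refers to group $i$ and variable $s$. Let $F_a$ be the law of $X_{i1}^{(s)}$, and let $H_a=\sum_j\lambda_jF_{(j,s)}$ be the reference distribution. We identify a measure with its **left-continuous** distribution function, $F(z)=F((-\infty,z))$.

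We use the quantile form of the overlap index, which remains meaningful under ties. With $J(u)=2\min(u,1-u)$,
$$I(H,F):=2\int_0^1\operatorname{sgn}(u-\tfrac12)\,H\big((-\infty,F^{-1}(u)]\big)\,du=\int J(F)\,dH.\tag{2.1}$$
The second equality is derived in Appendix A.1. The parameters of interest are $I_a=I(H_a,F_a)$.

The index is a minimum of bilinear functionals. For a split point $t\in\mathbb R$, define
$$K_t(x,z)=2\cdot\mathbf 1\{x\wedge t<z\le x\vee t\},\qquad B_t(F,H)=\iint K_t(x,z)\,F(dx)H(dz).$$
Let $\theta_a(t)=B_t(F_a,H_a)$, $q_a(u)=\sup\{z:F_a(z)\le u\}$ and $m_a=q_a(1/2)$. The integral $\int K_t(x,z)F(dx)$ equals $2F(z)$ for $z\le t$ and $2(1-F(z))$ for $z>t$. Therefore
$$I_a=\min_t\theta_a(t)=\theta_a(m_a),\qquad \theta_a(t')-\theta_a(t)=4\int_{(t,t']}(F_a-\tfrac12)\,dH_a\quad(t<t').\tag{2.2}$$
The reference mass near the median of group $i$ is measured by
$$\omega_a(x)=H_a\{z:|F_a(z)-\tfrac12|\le x\}.$$

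### 2.2 Estimation

A hat denotes the plug-in version of a quantity. An additional star denotes its bootstrap version, where whole vectors are resampled within each group. Identities (2.1) and (2.2) apply to both versions. We study the $p$-dimensional vectors $T$ and $T^*$ with components
$$T_a=\sqrt{n_i}\,(\hat I_a-I_a),\qquad T_a^*=\sqrt{n_i}\,(\hat I_a^*-\hat I_a).$$
For proportional sample sizes, this scaling is equivalent to scaling by $\sqrt N$.

Define $\psi_j:\mathbb R^d\to\mathbb R^p$ and the covariance matrix $\Sigma$ by
$$\psi_{j,a}(x)=\mathbf 1\{j=i\}\int K_{m_a}(x^{(s)},z)\,H_a(dz)+\sqrt{\lambda_i\lambda_j}\,J\big(F_a(x^{(s)})\big),\qquad \Sigma=\sum_{j=1}^k\operatorname{Cov}\psi_j(X_{j1}).$$

### 2.3 Asymptotic Distribution and Resampling

Let $W(U,V)=\inf E\,p^{-1}\sum_a|U_a-V_a|$, where the infimum is over all couplings. For scalars, $W$ is the usual Wasserstein distance. In a distance, a starred vector always stands for its conditional law given the data. Put
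$$b_\nu(u)=\sqrt\nu\,\big\{J(u)-EJ(\mathrm{Bin}(\nu,u)/\nu)\big\}\ge0,\qquad \beta_a=\int b_{n_i}(F_a)\,dH_a,$$
$$\gamma_a=\int e^{-n_i(F_a-1/2)^2/4}\,dH_a,\qquad \varepsilon^2=d\sum_{j=1}^k\frac{\log(2n_j)}{n_j}.$$
Write $\bar\beta$ and $\bar\gamma$ for the averages over $a$. The main theorem is as follows.

**Theorem 2.1.** *Statements (a) and (b) hold for all distributions, all $k$ and $d$, and all sample sizes.*

*(a) For every $a$,*
$$\big|W(T_a,N(0,\Sigma_{aa}))-\beta_a\big|\le\frac C{\sqrt{n_i}},\qquad\text{and}\qquad\big|W(T,N(0,\Sigma))-\bar\beta\big|\le C\varepsilon.$$
*Every centred law has distance at least $\bar\beta-8/\sqrt N$ from $T$.*

*(b) $E\,W(T^*,T)\le C(\bar\gamma+\varepsilon)$.*

*(c) Along any sequence of models with $\varepsilon\to0$, the following are equivalent:*

- *(i) $W(T,N(0,\Sigma))\to0$;*
- *(ii) $W(T^*,T)\to0$ in probability;*
- *(iii) $p^{-1}\sum_a\omega_a(M/\sqrt{n_i})\to0$ for every $M>0$.*

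*If $p$ is bounded, then $\varepsilon\to0$ means $n\to\infty$, and $W$ may be replaced in (c) by the Prokhorov metric.*

*Proof.* See Appendix A.3.

**Corollary 2.2.** *Fix $k$, $d$ and the distributions. Let $n\to\infty$, and let each $\lambda_i$ converge, possibly to zero. Put $\pi_a=\lim H_a\{F_a=1/2\}$. Then*
$$T\ \xrightarrow{d}\ \big(G_a-2\pi_a\max(V_a,0)\big)_a,$$
*where $(G,V)$ is centred Gaussian, $\operatorname{Cov}G=\lim\Sigma$, and $V_a\sim N(0,1)$ whenever $\pi_a>0$. The limit is normal if and only if all $\pi_a$ vanish. The bootstrap is consistent under exactly the same condition.*

*Proof.* See Appendix A.4.

For continuous marginals, unique medians are thus sufficient. Under ties the condition can fail even for identical groups: the uniform law on $\{1,2,3,4\}$ gives $\pi_a=1/4$.

The theorem of Beck and Harrar is a special case. If the ROC curve is Lipschitz near $1/2$, then $\omega_a(x)=O(x)$. Hence $\gamma_a=O(n_i^{-1/2})$, and the same holds for $\beta_a$ by Lemma A.1. In their setting we obtain the rate $N^{-1/2}$ for each component, and the rate $(\log N/N)^{1/2}$ for the joint law and the bootstrap.

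For equal sample sizes, $\varepsilon\to0$ allows $p=o(n/\log n)$. Far larger dimensions are possible for the distance
$$\varrho(U,V)=\sup_A|P(U\in A)-P(V\in A)|,$$
where $A$ ranges over closed rectangles. Put $\tau_i=\sqrt{\ell/n_i}$ and $\omega=\max_a\omega_a(3\tau_i)$.

**Theorem 2.3.** *If $\min_a\Sigma_{aa}\ge\sigma^2$ for some $\sigma\in(0,1]$, then*
$$\varrho(T,N(0,\Sigma))+E\,\varrho(T^*,N(0,\Sigma))\le C\Big(\frac{\ell^5}{\sigma^2n}\Big)^{1/4}+\frac C\sigma\,\omega\log\frac p\omega .$$
*The last term is read as zero if $\omega=0$.*

*Proof.* See Appendix A.5.

For fixed $\sigma$, the bound tends to zero if $\ell^5=o(n)$ and $\omega\log p\to0$. If $\omega_a(x)=O(x)$ uniformly in $a$, the first condition implies the second. Example 3.3 shows that the order in the second condition is optimal.

### 2.4 Hypothesis Testing and Confidence Intervals

None of our bounds requires $\Sigma$ to be invertible. This matters under the null hypothesis $H_0:I_a=1/2$ for all $a$.

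**Proposition 2.4.** *Suppose that the marginals are continuous and $\omega_a(0)=0$ for all $a$. Under $H_0$, the rank of $\Sigma$ is at most $(k-1)d$.*

*Proof.* See Appendix A.6.

The nonsingularity assumed for the $\chi^2_{kd}$ calibration of the Wald test in Beck and Harrar (2026) therefore never holds under $H_0$.

We now construct intervals that remain valid when the ordinary bootstrap fails. Following the idea of Chernozhukov et al. (2013) for intersection bounds, we resample over all plausible minimizers in (2.2). Let
$$\hat A_a=\{t\in\mathbb R:\hat q_a(\tfrac12-2\tau_i)\le t\le\hat q_a(\tfrac12+2\tau_i)\},\qquad M^*=\max_a\sup_{t\in\hat A_a}\sqrt{n_i}\,|\hat\theta_a^*(t)-\hat\theta_a(t)|.$$
The supremum is over finitely many values, because both functions change only at data points. For $\alpha\in(0,1)$, let $c^*$ be the conditional $(1-\alpha)$-quantile of $M^*$.

**Theorem 2.5.** *(a) For all distributions, all $k$ and $d$, all sample sizes and every $\delta\in(0,1]$,*
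$$P\Big(|\hat I_a-I_a|\le\frac{c^*+\delta}{\sqrt{n_i}}\ \text{ for all }a\Big)\ge1-\alpha-C\Big(\frac{\ell^5}{\delta^2n}\Big)^{1/5}.$$
*(b) If $\ell^2=o(n)$, then $M^*=\max_a|T_a^*|+O_P(\omega\sqrt{\log p}+\ell/\sqrt n)$. If moreover the bound in Theorem 2.3 tends to zero with $\sigma$ fixed, and $\delta\sqrt{\log p}\to0$, then the coverage probability tends to $1-\alpha$.*

*Proof.* See Appendix A.7.

If $\ell^6=o(n)$, the choice $\delta=\ell n^{-1/4}$ serves both parts. Rejecting $H_0$ when some interval misses $1/2$ gives a test with the same uniform guarantee.

## 3 Examples

Let $\Psi(x)=E|x+Z|-|x|$.

**Example 3.1 (The rate $n^{-1/2}$).** Let all groups have the same continuous marginals, and let $n_i$ be even. At an observation from another group, $n_i\hat F_a$ is uniform on $\{0,\dots,n_i\}$. Within group $i$ it takes each of the values $0,\dots,n_i-1$ once. Since $\sum_{v=0}^{n_i}J(v/n_i)=n_i/2$,
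$$ET_a=-\frac{(1-\lambda_i)\sqrt{n_i}}{2(n_i+1)}.$$
So the componentwise rate $N^{-1/2}$ cannot be improved under the assumptions of Beck and Harrar.

**Example 3.2 (Bimodal niches).** Let $k=2$, $d=1$ and $n_1=n_2=n$. Group 1 has density $(\kappa+1)|z|^\kappa/2$ on $[-1,1]$ with $\kappa>0$, and group 2 is uniform on $[-1,1]$. The ROC slope is infinite at the median, but Corollary 2.2 gives normality and bootstrap consistency.

For $a=(1,1)$, the bound (A.4) below gives
$$\beta_a=\frac12\int_0^1b_n\Big(\frac{1+z^{\kappa+1}}2\Big)dz+O\Big(\frac{\log n}{\sqrt n}\Big).$$
Substitute $z=n^{-1/(2\kappa+2)}y$. Dominated convergence, (A.4) and Theorem 2.1(a) yield the exact rate and constant:
$$W(T_a,N(0,\Sigma_{aa}))\sim\frac12\,n^{-1/(2\kappa+2)}\int_0^\infty\Psi(y^{\kappa+1})\,dy.$$

**Example 3.3 (Many variables).** Let $k=2$ and $n_1=n_2=d=n$, with independent variables. Fix $c>0$ and put $w=c/\log d$. In every variable, group 1 is uniform on $[0,1]\cup[2,3]$ and group 2 has law $(1-w)U[0,1]+wU[1,2]$. Then $\omega\log p\to c/2$. Each $\Sigma_{aa}$ stays bounded away from zero, because the term with $j\ne i$ does.

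For $a=(1,s)$, both $t=1$ and $t=2$ minimize $\theta_a$. In the notation of Appendix A.2, this gives $T_a\le S_a(t)+Q_a(t)$ for $t=1,2$.

Let $v_t=\operatorname{Var}S_a(t)$. Group 2 contributes the same amount to $v_1$ and $v_2$, and this amount tends to $1/48$. With $X\sim F_a$, group 1 contributes
$$\operatorname{Var}\big[(1-w)(1-X)_++(-1)^tw\mathbf 1\{X\le1\}\big].$$
Hence $v_1\to1/8$ and $v_2-v_1=w(1-w)/2$.

Choose $x$ with $d\,\Phi(-x/\sqrt{v_1})=1$. By Mills' ratio, $d\,\Phi(-x/\sqrt{v_2})\to e^{4c}$. Lemma A.2, (A.3) and Nazarov's inequality now give
$$\liminf P\big(\max_sT_{(1,s)}\le x\big)\ge e^{-1},\qquad\limsup P\big(\min_sT_{(1,s)}\ge-x\big)\le\exp(-e^{4c}).$$
For a centred Gaussian vector these two probabilities are equal. So no such vector approximates $T$ over rectangles, however small $c$ is.

## 4 Discussion

Gaussian inference for niche overlap depends on one feature of the community: how much reference mass lies near the median of each species. Smoothness elsewhere, absence of ties and balanced sampling are not needed. When that mass is too large, both the normal approximation and the ordinary bootstrap fail, but the intervals of Theorem 2.5 remain valid.

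We do not claim that the logarithm in $\varepsilon$, the bound in Theorem 2.1(b), or the exponents $1/4$ and $1/5$ are optimal. We have not computed the absolute constants or studied the new intervals by simulation. They may be conservative in small samples.

## A Proofs

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_r$ for the $L^r$ norm, and $P^*$, $E^*$ for probability and expectation given the data. The Euclidean quadratic Wasserstein distance is $W_2$. We have $W\le W_2/\sqrt p$, and $W_2^2$ is subadditive under convolution of centred laws.

### A.1 Derivation of (2.1) and known results

For fixed $z$, the set $\{u\in(0,1):F^{-1}(u)\ge z\}$ is an interval with right endpoint $1$ and length $1-F(z)$. Since $2\int_v^1\operatorname{sgn}(u-\frac12)\,du=J(v)$, Fubini's theorem gives (2.1).

We use the following published results.

**(R1)** If $\hat G$ is the empirical distribution function of $\nu$ independent variables, not necessarily identically distributed, then $P(\sqrt\nu\|\hat G-E\hat G\|\ge x)\le Ce^{-2x^2}$. This is Bretagnolle's inequality (Shorack and Wellner, 1986, Chapter 25).

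**(R2)** For martingale differences $\eta_v$ and $r\ge2$, $\|\sum\eta_v\|_r^2\le(r-1)\sum\|\eta_v\|_r^2$ (Rio, 2009).

**(R3)** A sum of independent centred real variables bounded by $c$ is within $W$-distance $Cc$ of the centred normal law with the same variance (see Goldstein, 2010).

**(R4)** For i.i.d. centred $\eta_v\in\mathbb R^p$ with Euclidean norm at most $c$,
$$W_2^2\Big(\nu^{-1/2}\sum_{v\le\nu}\eta_v,\ N(0,\operatorname{Cov}\eta_1)\Big)\le \frac{Cc^2p\log(2\nu)}\nu.$$
For positive semidefinite matrices with $\ker\Gamma\subset\ker\Gamma'$,
$$\operatorname{tr}\{(\Gamma^{1/2}-\Gamma'^{1/2})^2\}\le\operatorname{tr}\{(\Gamma-\Gamma')^2\Gamma^+\}.$$
These are Theorem 1 and Lemma 1 of Eldan et al. (2020).

**(R5)** Let $D\ge2$. The following are Theorem 3.1 and Propositions 3.2 and 3.1 of Chernozhukov et al. (2023); see also Chernozhukov et al. (2022).

- Let $U\in\mathbb R^D$ be a sum of $N$ independent centred vectors with coordinates bounded by $c$, and let all $\operatorname{Var}U_b\in[\frac12,2]$. Then $\varrho(U,N(0,\operatorname{Cov}U))\le C\{c^2\log^5(DN)\}^{1/4}$.
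- If $\Gamma$ has unit diagonal, then $\varrho(N(0,\Gamma),N(0,\Gamma'))\le C\max_{b,b'}|\Gamma_{bb'}-\Gamma'_{bb'}|^{1/2}\log D$.
- (Nazarov's inequality.) For a Gaussian vector with variances at least $\sigma^2$, moving the faces of a rectangle by $h$ changes its probability by at most $Ch\sqrt{\log D}/\sigma$.

### A.2 Decomposition of the estimator

Fix $a$ and suppress it where possible. Put
$$Y(t)=\sqrt{n_i}\{\hat\theta(t)-\theta(t)\},\qquad Y^*(t)=\sqrt{n_i}\{\hat\theta^*(t)-\hat\theta(t)\}.$$
Their linear parts are
$$S(t)=\sqrt{n_i}\{B_t(\hat F-F,H)+B_t(F,\hat H-H)\},$$
$$S^*(t)=\sqrt{n_i}\{B_t(\hat F^*-\hat F,H)+B_t(F,\hat H^*-\hat H)\}.$$
Let $Q(t)=Y(t)-S(t)$ and $Q^*(t)=Y^*(t)-S^*(t)$. We omit the argument when $t=m$. In particular,
$$(S_a)_a=\sum_jn_j^{-1/2}\sum_v\{\psi_j(X_{jv})-E\psi_j(X_{j1})\}.$$
With $R=\sqrt{n_i}\{\hat\theta(m)-\hat I\}$ and $R^*=\sqrt{n_i}\{\hat\theta^*(m)-\hat I^*\}$,
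$$T_a=S+Q-R,\qquad T_a^*=S^*+Q^*+R-R^*.\tag{A.1}$$
Let $\Delta=\|\hat F-F\|+\|\hat F^*-\hat F\|$ and $\Delta'=\|\hat H-H\|+\|\hat H^*-\hat H\|$. By (R1), applied also conditionally,
$$P(\sqrt{n_i}\Delta\ge x)+P(\sqrt N\Delta'\ge x)\le Ce^{-x^2/2}.\tag{A.2}$$

**Lemma A.1.**

1. *For all $t$ and $r\ge2$, $\|Q(t)\|_r+\|Q^*(t)\|_r\le Cr/\sqrt N$ and $|EQ(t)|\le4/\sqrt N$.*
2. *$0\le R,R^*\le4\sqrt{n_i}\,\Delta\{\omega_a(\Delta)+2\Delta'\}$, and $E(R+R^*)\le C(\gamma_a+N^{-1/2})$.*
3. *$|ER-\beta_a|\le4/\sqrt N$. Hence $|ET_a+\beta_a|\le8/\sqrt N$.*

*Proof.* Let $\xi_1,\dots,\xi_N$ be the pooled observations of variable $s$, with laws $\mu_1,\dots,\mu_N$.

*Part 1.* We have
$$Q(t)=\frac1{\sqrt{n_i}\,N}\sum_{u\in\text{group }i}\ \sum_{v=1}^Nh_{uv},\qquad h_{uv}=B_t(\delta_{\xi_u}-\mu_u,\delta_{\xi_v}-\mu_v),\qquad|h_{uv}|\le4.$$
The diagonal terms contribute at most $4/\sqrt N$. For $u\ne v$, the term $h_{uv}$ has mean zero given either variable. This proves the bound on $EQ(t)$.

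Write the off-diagonal sum as $\sum_v\sum_{u<v}g_{uv}$. There are at most $n_iN$ nonzero terms, and $|g_{uv}|\le8$. The outer sum is a martingale, and so is each inner sum when $\xi_v$ is revealed first. Two applications of (R2) bound its $L^r$ norm by $8(r-1)\sqrt{n_iN}$. Thus $\|Q(t)\|_r\le8r/\sqrt N$.

For the bootstrap,
$$Q^*(t)/\sqrt{n_i}=B_t(\hat F^*-\hat F,\hat H^*-\hat H)+B_t(\hat F^*-\hat F,\hat H-H)+B_t(\hat F-F,\hat H^*-\hat H).$$
The preceding argument applies conditionally to the first term. Given the data, the second term is a centred average of $n_i$ independent variables bounded by $C\|\hat H-H\|$. The third is a centred average of $N$ independent variables bounded by $C\|\hat F-F\|$. By (R1) and (R2), both have $L^r$ norm at most $Cr/\sqrt{n_iN}$.

*Part 2.* We have $R=\sqrt{n_i}\int\rho\,d\hat H$, where
$$\rho(z)=4(\hat F(z)-\tfrac12)_+\ \text{ for }z\le m,\qquad\rho(z)=4(\tfrac12-\hat F(z))_+\ \text{ for }z>m.$$
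Since $z\le m$ exactly when $F(z)\le\frac12$, we get $0\le\rho\le4\Delta\mathbf 1\{|F-\frac12|\le\Delta\}$. The set in the indicator is an interval, so its $\hat H$-mass is at most $\omega_a(\Delta)+2\Delta'$. The same argument applies to $R^*$.

By Fubini's theorem, the Cauchy–Schwarz inequality and (A.2),
$$E[\sqrt{n_i}\Delta\,\omega_a(\Delta)]=\int E\big[\sqrt{n_i}\Delta\mathbf 1\{\Delta\ge|F(z)-\tfrac12|\}\big]H(dz)\le C\gamma_a.$$
Also $E[\sqrt{n_i}\Delta\Delta']\le C/\sqrt N$.

*Part 3.* For fixed $z$, $\sqrt{n_i}E\rho(z)=b_{n_i}(F(z))$. An observation $\xi_v$ outside group $i$ is independent of $\hat F$. For $\xi_v$ in group $i$, replace $\xi_v$ in the construction of $\hat F$ by an independent copy. This restores independence and changes $\rho(\xi_v)$ by at most $4/n_i$. The total error is at most $4\sqrt{n_i}/N\le4/\sqrt N$. ∎

Markov's inequality with $r=4\ell$ gives, for every $t$,
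$$P\big(|Q(t)|+|Q^*(t)|>C\ell/\sqrt N\big)\le(pN)^{-4}.\tag{A.3}$$

### A.3 Proof of Theorem 2.1

**Part (a).** The lower bounds follow by comparing means and using Lemma A.1(3).

For the upper bounds, $R\ge0$ gives $E|T_a-S_a|\le\beta_a+C/\sqrt N$. The summands of $S_a$ are bounded by $3/\sqrt{n_i}$, so (R3) proves the scalar statement.

The range of $\psi_j$ has Euclidean diameter at most $2\sqrt d+\sqrt{d\lambda_j}\le3\sqrt d$. Applying (R4) within each group gives $W_2^2(S,N(0,\Sigma))\le Cp\varepsilon^2$. Hence $W(S,N(0,\Sigma))\le C\varepsilon$. Since $N^{-1/2}\le C\varepsilon$, part (a) follows.

**Part (b).** Let $\eta_{jv}=\psi_j(X_{jv})-E\psi_j(X_{j1})$, with group mean $\bar\eta_j$. Put
$$\Sigma_j=\operatorname{Cov}\eta_{j1},\qquad\Gamma_j=n_j^{-1}\sum_v\eta_{jv}\eta_{jv}^\top,\qquad\tilde\Sigma_j=\Gamma_j-\bar\eta_j\bar\eta_j^\top.$$
Applied conditionally, (R4) gives $W(S^*,N(0,\sum_j\tilde\Sigma_j))\le C\varepsilon$.

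Adding an independent vector $Z\bar\eta_j$ shows that
$$E\,W_2^2(N(0,\tilde\Sigma_j),N(0,\Gamma_j))\le E|\bar\eta_j|^2\le9d/n_j.$$
Almost surely, $\ker\Sigma_j\subset\ker\Gamma_j$. Couple two Gaussian vectors by applying their matrix square roots to one standard Gaussian vector. Then (R4) gives
$$E\,W_2^2(N(0,\Gamma_j),N(0,\Sigma_j))\le n_j^{-1}E\big[|\eta_{j1}|^2\eta_{j1}^\top\Sigma_j^+\eta_{j1}\big]\le9dp/n_j.$$
Summing over $j$ yields $E\,W(S^*,N(0,\Sigma))\le C\varepsilon$, and therefore $E\,W(S^*,S)\le C\varepsilon$. Now (A.1) and Lemma A.1 prove (b).

**Part (c).** The function $\Psi$ is even, positive, at most $1$, decreasing on $[0,\infty)$ and 1-Lipschitz. Moreover, $\int\Psi=4\int_0^\infty E(Z-x)_+\,dx=1$.

With $\zeta=\sqrt\nu(2u-1)$, we have $b_\nu(u)=E|\zeta+V|-|\zeta|$. Here $V=2(\mathrm{Bin}(\nu,u)-\nu u)/\sqrt\nu$ is centred and has variance $4u(1-u)\le1$. It follows that
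$$b_\nu(u)\le\min\Big(1,\frac1{2|\zeta|}\Big),\qquad\sup_u|b_\nu(u)-\Psi(\zeta)|\to0\quad(\nu\to\infty).\tag{A.4}$$
The bound uses $(\pm V-|\zeta|)_+\le V^2/(4|\zeta|)$. The limit follows from (R3) for bounded $\zeta$, and from the bound for large $|\zeta|$.

Put $\zeta_a(z)=\sqrt{n_i}(2F_a(z)-1)$. Since $\varepsilon\to0$ forces $n\to\infty$, uniformly in $a$,
$$\beta_a=\int\Psi(\zeta_a)\,dH_a+o(1),\qquad\gamma_a=\int e^{-\zeta_a^2/16}\,dH_a.$$
Both integrands are positive continuous functions of $\zeta_a$ that vanish at infinity. So each of $\bar\beta\to0$ and $\bar\gamma\to0$ is equivalent to (iii). By (a) and (b), conditions (i) and (iii) are equivalent, and they imply (ii).

The function $J$ is 2-Lipschitz, and the upper level sets of $J(F)$ are intervals. Hence
$$|T_a|\le2\sqrt{n_i}\,(\|\hat F-F\|+\|\hat H-H\|),$$
and likewise for $T_a^*$. By (R1), $ET_a^2\le C$ and $E^*T_a^{*2}\le C$. This proves the assertion about the Prokhorov metric. It also shows that (ii) implies $E\,W(T^*,T)\to0$.

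It remains to show that (ii) fails if $\bar\beta\ge2b>0$ along a subsequence. Apply Lemma A.1(3) to the true and to the empirical distributions. With $\hat\beta_a=\int b_{n_i}(\hat F_a)\,d\hat H_a$, we obtain
$$W(T^*,T)\ge p^{-1}\sum_a|\hat\beta_a-\beta_a|-16/\sqrt N.$$
Since $\beta_a\le1$, at least $bp$ indices satisfy $\beta_a\ge b$. It therefore suffices to prove, for any sequence of such indices,
$$\liminf E|\hat\beta_a-\beta_a|\ge b\,\Phi(-1/b).\tag{A.5}$$

By (A.4), there is a point $z_0$ with $|\zeta(z_0)|\le1/b$. Put $V(z)=2\sqrt{n_i}(\hat F-F)(z)$. The function $\Psi(\zeta+V)$ is unimodal in $z$ and bounded by $1$. Replacing $\hat H$ by $H$ in its integral thus costs at most $2\|\hat H-H\|$. By (A.4),
$$E\Big|\hat\beta_a-\int\Psi(\zeta(z)+V(z))\,H(dz)\Big|\to0.$$

We may replace $V(z)$ by $V(z_0)$ in this integral. Indeed, uniformly over $|\zeta(z)|\le M$,
$$E(V(z)-V(z_0))^2\le4|F(z)-F(z_0)|\to0.$$
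For $|\zeta(z)|>M$, both integrands have expectation at most $\Psi(M/2)+4/M^2$, and $M$ is arbitrary.

Thus $E|\hat\beta_a-g(V(z_0))|\to0$, where $g(v)=\int\Psi(\zeta(z)+v)\,H(dz)$. The function $g$ is 1-Lipschitz. Also $W(V(z_0),Z)\to0$, because $F(z_0)\to1/2$. Therefore
$$E|\hat\beta_a-\beta_a|=E|g(Z)-\beta_a|+o(1)\ge\tfrac b2\,P(g(Z)\le b/2)+o(1).$$
Finally, $g\ge0$ and $\int g=1$, so the set $\{g>b/2\}$ has Lebesgue measure at most $2/b$. Its Gaussian measure is at most that of $[-1/b,1/b]$. This proves (A.5). ∎

### A.4 Proof of Corollary 2.2

If $\{F_a=1/2\}$ is nonempty, then $2\sqrt{n_i}(\hat F_a-1/2)$ is almost surely constant on it. Call this value $\hat V_a$, and put $\hat V_a=0$ otherwise. The functions $\psi_j$ converge uniformly. By the central limit theorem, $(S,\hat V)$ converges in distribution to a centred Gaussian vector $(G,V)$.

The formula for $\rho$ in Lemma A.1 gives
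$$0\le R_a-2\hat H_a\{F_a=\tfrac12\}(\hat V_a)_+\le4\sqrt{n_i}\,\Delta\{\omega_a(\Delta)-\omega_a(0)+4\Delta'\}=o_P(1).$$
The limit law now follows from (A.1). Since $\omega_a(M/\sqrt{n_i})\to\pi_a$, the bootstrap statement follows from Theorem 2.1(c).

Suppose that $\pi_a>0$, and write $G_a=cV_a+G'$ with $G'$ independent of $V_a$. If the limit were normal, Cramér's decomposition theorem would make $cV_a-2\pi_a(V_a)_+$ normal or constant. If $0\le c\le2\pi_a$, this variable is nonpositive and nonconstant. Otherwise it is strictly monotone in $V_a$, so it has median zero, while its mean is negative. Both cases give a contradiction. ∎

### A.5 Proof of Theorem 2.3

Put $\chi=\{\ell^5/(\sigma^2n)\}^{1/4}$.

**Lemma A.2.** *Let $2\le D\le p(N+1)$, and let $f_1,\dots,f_k$ take values in $\mathbb R^D$. Suppose that coordinate $b$ of $f_j$ ranges in an interval of length $w_{jb}\le6/\sqrt n$, and that $\sum_jn_jw_{jb}^2\le36$. Define*
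$$U=\sum_{j,v}\{f_j(X_{jv})-Ef_j(X_{j1})\},\qquad U^*=\sum_{j,v}\{f_j(X^*_{jv})-f_j(X_{jv})\}.$$
*Assume that all $\operatorname{Var}U_b\ge\sigma^2$, and let $G\sim N(0,\operatorname{Cov}U)$. Then $\varrho(U,G)\le C\chi$. With probability at least $1-C/N$, also $\varrho(U^*,G)\le C\chi$.*

*Proof.* We may assume that $\chi$ is below a small absolute constant. Rescale each coordinate of $U$ to unit variance. The centred summands $\eta_{jv}$ then have coordinates bounded by $6/(\sigma\sqrt n)$, and (R5) gives the first claim.

The conditional covariance of $U^*$ is
$$\sum_{j,v}\eta_{jv}\eta_{jv}^\top-\sum_jn_j\bar\eta_j\bar\eta_j^\top.$$
Each entry of the first sum has summands bounded by $36/(\sigma^2n)$ and variance at most $36/(\sigma^2n)$. Apply Bernstein's inequality to these entries and Hoeffding's inequality to the $\bar\eta_{jb}$, and take a union bound. With probability at least $1-C/N$, the first sum is entrywise within $C\{\ell/(\sigma^2n)\}^{1/2}$ of $\operatorname{Cov}U$, and for all $b,b'$,
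$$\sum_jn_j|\bar\eta_{jb}\bar\eta_{jb'}|\le\frac{C\ell}{\sigma^2}\sum_jw_{jb}w_{jb'}\le\frac{C\ell}{\sigma^2n}.$$
The entrywise covariance error is then at most $C\chi^2/\ell^2\le1/2$. Apply the first part of (R5) conditionally, followed by the second part. ∎

The statistics $S_a(t)$ have this form, with $w_j=2\cdot\mathbf 1\{j=i\}/\sqrt{n_i}+2\sqrt{n_i}/N$. These lengths satisfy $w_j\le4/\sqrt n$ and $\sum_jn_jw_j^2\le16$.

Let $\mathcal E$ be the event that, for every $a$, each of the four norms defining $\Delta$ and $\Delta'$ is at most $\tau_i$. By (R1), $P(\mathcal E^c)\le C/N^2$. On $\mathcal E$, Lemma A.1(2) gives
$$R_a,\,R_a^*\le4\omega\sqrt{n_i}\,\Delta_a+32\ell/\sqrt n.$$
If $\omega>0$, then (A.2) shows that $\max_a\sqrt{n_i}\Delta_a\le\sqrt{2\log(p/\omega)}$ with probability at least $1-C\omega$. By (A.1) and (A.3), outside an event of probability $C(\omega+N^{-2})$,
$$|T-S|_\infty\vee|T^*-S^*|_\infty\le h:=C\big\{\omega\sqrt{\log(p/\omega)}+\ell/\sqrt n\big\}.$$
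Enlarging and shrinking rectangles by $h$, Nazarov's inequality gives
$$\varrho(T,N(0,\Sigma))\le\varrho(S,N(0,\Sigma))+Ch\sqrt{\log p}/\sigma+P(|T-S|_\infty>h).$$
The same inequality holds conditionally for $T^*$ and $S^*$, and we take its expectation. We may assume $\chi\le1$, in which case $\ell^{3/2}/(\sigma\sqrt n)\le\chi$. Lemma A.2 completes the proof. ∎

### A.6 Proof of Proposition 2.4

Fix $s$ and choose $t$ with $H(t)=1/2$. For $x\ne z$, the sum $K_t(x,z)+K_t(z,x)$ equals $2$ if $x$ and $z$ are both at most $t$ or both above $t$. Otherwise it is zero. Hence
$$\sum_i\lambda_i\theta_{(i,s)}(t)=B_t(H,H)=\tfrac12,\qquad B_t(\hat H-H,H)+B_t(H,\hat H-H)=0.$$
Under $H_0$, each $\theta_{(i,s)}(t)$ is at least $1/2$, so all of them equal $1/2$. By (2.2) and $\omega_a(0)=0$, the measure $H$ has no mass between $t$ and $m_a$. Thus $S_a=S_a(t)$ almost surely.

The second identity now gives $\sum_i\sqrt{\lambda_i}\,S_{(i,s)}=0$ for every $s$. These are $d$ independent linear relations, and $\Sigma=\operatorname{Cov}S$. ∎

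### A.7 Proof of Theorem 2.5

**Part (a).** Put $y=\{\ell^5/(\delta^2n)\}^{1/5}$. We may assume that $y$ is below a small absolute constant. Then $3\tau_i<1/2$, $N^{-1}\le y$ and $\ell/\sqrt N\le\delta y^{5/2}$.

*Localization.* Let $A_a=[q_a(\frac12-\tau_i),q_a(\frac12+\tau_i)]$. On $\mathcal E$,
$$q_a(u-\tau_i)\le\hat q_a(u)\le q_a(u+\tau_i).$$
Hence $m_a,\hat m_a\in A_a\subset\hat A_a$. The minimum property (2.2) gives $Y_a(\hat m_a)\le T_a\le Y_a(m_a)$. So $|T_a|\le\sup_{A_a}|Y_a|$ on $\mathcal E$.

*Discretization.* Partition $A_a$ into at most $N+1$ classes according to the value of $\lfloor NH_a((-\infty,t])\rfloor$. Choose one point from each nonempty class. Let $U$ and $U^*$ collect $S_a(t)$ and $S_a^*(t)$ over all $a$ and all chosen points.

For a given class, let $L$ be the union of the intervals $(t,t']$ with both endpoints in that class. Then $H_a(L)\le1/N$, so $E\exp\{N\hat H_a(L)\}\le e^{e-1}$. With probability at least $1-C/N^2$, all these sets satisfy $\hat H_a(L)\le4\ell/N$. By (2.2), $Y_a$ then oscillates by at most $10\ell/\sqrt N$ on each class. Together with (A.3), we obtain, with probability at least $1-C/N^2$,
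$$|T|_\infty\le|U|_\infty+\delta/4,\qquad|U^*|_\infty\le M^*+\delta/4.\tag{A.6}$$

*Removing the variance condition.* For the proof only, attach an independent random sign $e_{jv}$ to each observation, and resample it together with that observation. Put $\sigma=\delta\sqrt y$. Add the scalar $\sigma N^{-1/2}\sum_{j,v}e_{jv}$ to every coordinate of $U$.

The resulting vector $\tilde U$ and its bootstrap version $\tilde U^*$ satisfy Lemma A.2 with $\chi=y$. The added scalar has variance $\sigma^2$, and its bootstrap version has conditional variance at most $\sigma^2$. So each exceeds $\delta/4$ in absolute value with probability at most $16y$.

*Conclusion.* By Markov's inequality, with probability at least $1-C/N$ the conditional probability that (A.6) fails is at most $1/N$. Thus, with probability at least $1-C/N$, for all $x$,
$$\begin{aligned}P^*(M^*\le x)&\le P^*(|\tilde U^*|_\infty\le x+\delta/2)+Cy\\&\le P(|\tilde U|_\infty\le x+\delta/2)+Cy\\&\le P(|T|_\infty\le x+\delta)+C_0y,\end{aligned}$$
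where $C_0$ is absolute. We may assume $C_0y<1-\alpha$. Taking $x=c^*$ shows that $c^*+\delta$ is at least the nonrandom $(1-\alpha-C_0y)$-quantile of $|T|_\infty$. The coverage probability is therefore at least $1-\alpha-C_0y-C/N$.

**Part (b).** Eventually $3\tau_i<1/2$ for all $i$. On $\mathcal E$, we have $\hat m_a,\hat m_a^*\in\hat A_a$ and $Y_a^*(\hat m_a^*)\le T_a^*\le Y_a^*(\hat m_a)$. It suffices to bound the oscillation of $Y_a^*$ on $\hat A_a$.

For $t<t'$ in $\hat A_a$, (2.2) gives
$$\frac{Y^*(t')-Y^*(t)}{4\sqrt{n_i}}=\int_{(t,t']}(\hat F^*-\hat F)\,d\hat H^*+\int_{(t,t']}(\hat F-\tfrac12)\,d(\hat H^*-\hat H).$$
On $(t,t']$ we have $|\hat F-\frac12|\le2\tau_i$, and hence $|F-\frac12|\le3\tau_i$. So the first integral is at most $\Delta_a(\omega+4\tau_i)$ in absolute value. The second has a monotone integrand bounded by $2\tau_i$, so it is at most $C\tau_i\|\hat H^*-\hat H\|\le C\tau_i^2$. By (A.2), $\max_a\sqrt{n_i}\Delta_a=O_P(\sqrt{\log p})$. This proves the expansion of $M^*$.

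Under the additional assumptions, $(M^*-|T^*|_\infty)\sqrt{\log p}\to0$ in probability. Let $G\sim N(0,\Sigma)$. By Theorem 2.3 and Nazarov's inequality, the distribution function of $|T|_\infty-\delta$ approaches that of $|G|_\infty$ uniformly. So does the conditional distribution function of $M^*$, in probability. The distribution function of $|G|_\infty$ is continuous, and hence $P(|T|_\infty-\delta\le c^*)\to1-\alpha$. ∎
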